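# A complexity classification of multistage nonconvex quadratic programming with linear and few quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function is minimized under $k$ quadratic inequalities and linear equations whose right-hand side has been chosen, block by block, by two alternating players. There are $j$ moves, counting the final minimization, and we ask whether the minimizer can force a negative value. We classify this problem for rational data and all fixed $k,j\ge1$. For $k=1$ it is solvable in polynomial time if $j\le2$, without convexity or Slater assumptions, and it is complete for level $j-2$ of the real polynomial hierarchy if $j\ge3$. For $k\ge2$ it is complete for level $j-1$ if $j\ge2$. We also show that three moves and one constraint define every semialgebraic set, and that the relaxed Dines theorem extends to games exactly when the minimizer moves at most once.

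**Key words.** Nonconvex quadratic programming, Relaxed Dines theorem, Strong duality, Multistage optimization, Real polynomial hierarchy.

**Mathematics subject classification.** Primary: 90C20, 90C47, 90C60, 14P10.

## 1 Introduction

Let $f,g_1,\dots,g_k$ be quadratic functions on $\mathbb R^n$, let $H$ be an $m\times n$ matrix, and set
$$\mu(d)\doteq\inf\{f(x):\ g_1(x)\le0,\dots,g_k(x)\le0,\ Hx=d\}.\tag{1}$$
For $k=1$, Flores-Bazán and Cárcamo [9] proved a relaxed version of the Dines theorem [8] on the slice $H^{-1}(d)$. They used it to characterize strong duality, and they gave optimality conditions with and without the Slater assumption. Related results appear in [15, 14, 10, 19].

For $k\ge2$ this hidden convexity is lost. Yet the sign of $\mu(d)$ can be tested in polynomial time for every fixed $k$, by the work of Barvinok [1] and of Grigoriev and Pasechnik [11]; see also Bienstock [5]. For a single right-hand side, then, complexity does not distinguish one constraint from several.

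The results of [9] hold on all the parallel slices, and the multipliers that make the Lagrangian convex are the same on each. This suggests letting $d$ move. *What is the hidden convexity worth when $d$ is chosen by an opponent, or by the minimizer and an opponent in turns?*

We answer this for every number $j$ of moves. The table gives the level of the real polynomial hierarchy for which the question "can the minimizer force $\mu<0$?" is complete. Here **P** means polynomial time, and level 1 is $\exists\mathbb R$ or $\forall\mathbb R$, which contain NP and coNP respectively.

| | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|
| $k=1$ | **P** | **P** | $j-2$ |
| $k\ge2$ fixed | **P** | $1$ | $j-1$ |
| $k$ part of the input | $1$ | $2$ | $j$ |

The first column and the last row are known. The other entries are Theorems 3.2, 3.5 and 4.3. Thus bounding the number of constraints saves one level, and having a single constraint saves exactly one more, provided the hierarchy does not collapse. The hard instances for fixed $k$ satisfy the Slater condition in every last-stage problem. In particular, a min–max–min problem whose last stage is a strictly convex trust-region problem is already $\exists\mathbb R$-hard (Corollary 3.6).

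Multilevel problems with many constraints climb the polynomial hierarchy, as shown by Jeroslow [13]; see [16] for a recent account in robust optimization. Such reductions use a growing number of constraints. With few quadratic inequalities, the closest work we know is that of Basu and Zell [3], who bound and compute the first few Betti numbers of one projection. We have not found alternating quantifiers treated in this setting.

Our upper bounds combine [9] and [11] with the exchange of two suprema familiar from robust optimization [4]. The main new step is in the lower bounds. We show that the value of the Lagrangian game can be prescribed as a rational function of the multiplier, and we hide arbitrarily many constraints in that function. This is a min–max counterpart of the representation of rational functions by Schur complements of linear pencils, see [12].

Section 2 fixes the notation and recalls the results we need. Section 3 treats one quadratic constraint, and Section 4 treats two or more. Section 5 determines the games to which the relaxed Dines theorem extends.

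## 2 Notation and formulation of the multistage problem

A *quadratic function* is a polynomial of degree at most two. It is *rational* if its coefficients are. We write $A\succeq0$ when $A$ is positive semidefinite, $\mathbb R^2_{++}\doteq\operatorname{int}\mathbb R^2_+$, and $\inf\emptyset\doteq+\infty$.

### 2.1 Quadratic functions on affine sets

**Lemma 2.1.** [9, Corollary 4.4] *A quadratic function on $\mathbb R^n$ is bounded below if and only if its Hessian is positive semidefinite and its gradient vanishes somewhere. In that case its minimizers are the zeros of the gradient.*

**Proposition 2.2.** [14, Theorem 3.6, Corollary 3.7], [9, Theorem 3.4] *Let $f,g$ be quadratic functions and let $C$ be a nonempty affine set.*

*(a) The system $f<0$, $g<0$ has no solution in $C$ if and only if $\lambda_1f+\lambda_2g\ge0$ on $C$ for some $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$.*

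*(b) If $g$ takes a negative value on $C$ and $\mu\doteq\inf\{f(x):x\in C,\ g(x)\le0\}$ is finite, then $\mu=\max_{\lambda\ge0}\inf_C(f+\lambda g)$.*

**Proposition 2.3.** [11, Theorem 1.2, Corollary 1.6] *Fix $\kappa$. Let $Q$ be a map on $\mathbb R^n$ with at most $\kappa$ quadratic components. Consider at most $\kappa$ relations of the form $p(Q(x))=0$, $p(Q(x))\ge0$ or $p(Q(x))>0$, where the polynomials $p$ have degree at most $\delta$. Their solvability can be decided with a number of arithmetic operations and sign tests on the coefficients that is polynomial in $n$ and $\delta$. For rational data this takes polynomial time.*

The statement in [11] concerns one equation. To reduce to it, replace $p\ge0$ by $p-s^2=0$ and $p>0$ by $ps^2-1=0$, append the new variables $s$ to $Q$, and add the squares of all the equations.

### 2.2 The multistage problem

Split the variables as $x=(x^1,\dots,x^j)$ with $x^i\in\mathbb R^{n_i}$. For quadratic functions $f,g_1,\dots,g_k$ of $x$, set
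$$\mu(x^2,\dots,x^j)\doteq\inf_{x^1}\{f(x):\ g_1(x)\le0,\dots,g_k(x)\le0,\ Hx=d\}.\tag{2}$$
The blocks are chosen in the order $x^j,\dots,x^1$. The minimizer chooses those of odd index, and the opponent those of even index. Problem $\mathrm{QP}(k,j)$ asks, for rational data, whether
$$\mathsf Q_jx^j\ \cdots\ \exists x^3\ \forall x^2:\quad \mu(x^2,\dots,x^j)<0,\tag{3}$$
where $\mathsf Q_i$ is $\exists$ for odd $i$ and $\forall$ for even $i$. The dimensions $n_i$ are part of the input.

One may add to $x^1$ a copy of each earlier block, tied to the original by linear equations. The earlier moves then enter only through the right-hand side, as in (1).

The class $\Sigma_r\mathbb R$ consists of the problems reducible in polynomial time to the truth of first-order sentences over the ordered field $\mathbb R$, with rational constants and $r$ alternating blocks of quantifiers starting with $\exists$. The class $\Pi_r\mathbb R$ is defined likewise, starting with $\forall$. These classes form the real polynomial hierarchy [7, 18], and $\exists\mathbb R=\Sigma_1\mathbb R$, $\forall\mathbb R=\Pi_1\mathbb R$. Given $j$, we put
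$$\mathcal C_r\doteq\Sigma_r\mathbb R\ \text{ if $j$ is odd},\qquad \mathcal C_r\doteq\Pi_r\mathbb R\ \text{ if $j$ is even}.$$

We use two standard facts, see [6, 7].

**(F1)** Suppose the quantifier-free part of a sentence with $r\ge1$ blocks is replaced by a test that uses polynomially many arithmetic operations and sign tests, with rational constants only. Then the resulting problem remains in $\Sigma_r\mathbb R$, respectively $\Pi_r\mathbb R$.

**(F2)** A quantifier-free formula can be rewritten in polynomial time as the solvability, in auxiliary variables, of a system of quadratic inequalities $q_l\le0$.

By (F2), the quantifier-free part of a sentence may be taken to be $\bigwedge_l(q_l\le0)$ if the innermost quantifier is $\exists$. By negation, it may be taken to be $\bigvee_l(q_l<0)$ if that quantifier is $\forall$. This already gives the last row of the table.

Finally, given quadratic functions $q_1,\dots,q_N$ of $z\in\mathbb R^p$, we set
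$$\pi(t)\doteq\prod_{l=1}^N(t-l),\qquad \pi_l(t)\doteq\frac{\pi(t)}{t-l},\qquad W(t,z)\doteq\sum_{l=1}^N\pi_l(t)^2q_l(z).\tag{4}$$
The degree of $W$ in $t$ is at most $2N-2$. For each real $t$, the function $W(t,\cdot)$ is a nonnegative combination of the $q_l$, and $W(l,\cdot)$ is a positive multiple of $q_l$.

## 3 The case of a single quadratic constraint

We first list the possible reasons for a nonnegative optimal value. The second one is the situation of [9, Corollary 3.16], where the Slater condition fails.

**Proposition 3.1.** *Let $f,g$ be quadratic functions on $\mathbb R^r$ with Hessians $A,B$, and let $\mu\doteq\inf\{f(w):g(w)\le0\}$. Then $\mu\ge0$ if and only if at least one of the following assertions holds:*

*(a) $B\succeq0$, and there is $w$ with $\nabla g(w)=0$ and $g(w)>0$;*

*(b) $B\succeq0$, $A$ is positive semidefinite on $\ker B$, and there are $w,v$ with*
$$\nabla g(w)=0,\qquad \nabla f(w)+Bv=0,\qquad g(w)\ge0,\qquad f(w)\ge0;$$

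*(c) there are $\lambda\ge0$ and $w$ with*
$$A+\lambda B\succeq0,\qquad \nabla f(w)+\lambda\nabla g(w)=0,\qquad f(w)+\lambda g(w)\ge0.$$

*Proof.* Under (a) the feasible set is empty. Under (b) it is contained in $w+\ker B$, and $w$ minimizes $f$ on this affine set. Under (c) we have $f+\lambda g\ge0$ everywhere. So $\mu\ge0$ in each case.

Conversely, let $\mu\ge0$. If $g$ takes a negative value, Proposition 2.2(b) and Lemma 2.1 give (c). Otherwise $B\succeq0$ and $g$ attains its minimum at some $w_0$. If $g(w_0)>0$, then (a) holds. If $g(w_0)=0$, the feasible set is $w_0+\ker B$, and $f\ge0$ on it. Lemma 2.1, applied on this set, gives (b), because $(\ker B)^\perp$ is the range of $B$. □

**Theorem 3.2.** (Two moves) *Let $k=1$ and $j=2$, and write $y\doteq x^2$. Let $Y\subseteq\mathbb R^{n_2}$ be defined by a fixed number of rational quadratic inequalities, strict or not.*

*(a) For rational data, one can decide in polynomial time whether $\mu(y)\ge0$ for some $y\in Y$. One can also decide whether $\sup_Y\mu>\rho$ for a given rational $\rho$.*

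*(b) If $H$ and the Hessians of $f,g$ are rational and the remaining data are real, polynomially many arithmetic operations and sign tests suffice.*

*Proof.* Write the equations as $H_1x^1=d-H_2y$, and let $\Pi$ be the orthogonal projector onto $\ker H_1^\top$. By Proposition 2.3 we can test whether $\|\Pi(d-H_2y)\|^2>0$ for some $y\in Y$. If so, $\mu(y)=+\infty$ and we stop.

Otherwise, for each $y\in Y$ the solutions are
$$x^1=H_1^\dagger(d-H_2y)+Zw,$$
where $H_1^\dagger$ is the pseudoinverse and the columns of $Z$ are a rational basis of $\ker H_1$. After substitution, $f$ and $g$ are quadratic in $(y,w)$. Their Hessians $A,B$ with respect to $w$ are rational and independent of $y$. Their gradients $\nabla f,\nabla g$ with respect to $w$ are affine in $(y,w)$. We test each assertion of Proposition 3.1, with $y\in Y$ as an additional unknown.

In its assertions (a) and (b), the conditions on $A,B$ are checked by rational linear algebra. The other conditions involve only the functions defining $Y$ and
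$$f,\qquad g,\qquad \|\nabla g\|^2,\qquad \|\nabla f+Bv\|^2,$$
all of which are quadratic in $(y,w,v)$. So Proposition 2.3 applies.

For its assertion (c), consider the closed interval $I\doteq\{\lambda\ge0:A+\lambda B\succeq0\}$. A number $\lambda\ge0$ lies in $I$ if and only if all the coefficients of $\tau\mapsto\det(\tau\,\mathrm{Id}+A+\lambda B)$ are nonnegative. These coefficients are polynomials in $\lambda$, computable in polynomial time.

Real root isolation [2, Chapter 10] therefore tells us in polynomial time whether $I$ is empty. If it is not, it describes each finite endpoint as the only root of an integer polynomial in a rational interval. Taking the endpoints as extra unknowns, we express $\lambda\in I$ by a bounded number of polynomial relations of polynomial degree. The stationarity condition is the single equation
$$\|\nabla f\|^2+2\lambda\,\nabla f^\top\nabla g+\lambda^2\|\nabla g\|^2=0,$$
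which is a polynomial relation among $\lambda$ and three quadratic functions. Hence Proposition 2.3 applies again.

To test whether $\sup_Y\mu>\rho$, append to $y$ a variable $s$ with $s>0$ and replace $f$ by $f-\rho-s$. □

We turn to the lower bound. The partial fractions in the next lemma are those of the secular function of a trust-region problem [15]. The opponent makes it possible to have residues of either sign.

**Lemma 3.3.** *Let $r_0,r_\infty,r_1,\dots,r_L$ be quadratic functions of $z$. There are affine maps $\alpha_s,\beta_s$ with $r_s=\|\alpha_s\|^2-\|\beta_s\|^2$ for $s=1,\dots,L$. With $x=(x_1,\dots,x_L)$ and $y=(y_1,\dots,y_L)$, the quadratic functions*
$$f\doteq r_0(z)+\sum_{s=1}^L\Big(s\|x_s\|^2-s\|y_s\|^2+2y_s^\top\alpha_s(z)+2x_s^\top\beta_s(z)\Big),$$
$$g\doteq r_\infty(z)+\|x\|^2-\|y\|^2$$
*satisfy*
$$\max_y\min_x\,(f+\lambda g)=r_0(z)+\lambda r_\infty(z)+\sum_{s=1}^L\frac{r_s(z)}{\lambda+s}\qquad\forall\,\lambda\ge0.\tag{5}$$
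*For rational data, $f$ and $g$ are rational and computable in polynomial time.*

*Proof.* Each $r_s$ is a sum of terms $cuv$, where $c$ is a constant and $u,v\in\{1,z_1,\dots,z_p\}$. The identity
$$cuv=\Big(\frac{cu+v}2\Big)^2-\Big(\frac{cu-v}2\Big)^2\tag{6}$$
provides $\alpha_s$ and $\beta_s$. The function $f+\lambda g$ is separable in the $x_s$ and $y_s$. Minimizing over $x_s$ contributes $-\|\beta_s\|^2/(\lambda+s)$, and maximizing over $y_s$ contributes $\|\alpha_s\|^2/(\lambda+s)$. □

**Theorem 3.4.** (Many constraints in one) *Let $q_1,\dots,q_N$ be quadratic functions of $z$. There are quadratic functions $f,g$ of $(z,\hat y,\hat x)$ such that $\mu(z,\hat y)\doteq\inf_{\hat x}\{f:g\le0\}$ satisfies the following:*

*(a) if $q_l(z)\le0$ for all $l$, then $\mu(z,\hat y)<0$ for all $\hat y$;*

*(b) if $q_l(z)>0$ for some $l$, then $\mu(z,\hat y)>0$ for some $\hat y$.*

*For every $(z,\hat y)$, the problem in $\hat x$ is convex and satisfies the Slater condition. For rational data, $f$ and $g$ are rational and computable in polynomial time.*

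*Proof.* With the notation (4), set
$$R(\lambda,z)\doteq\frac{W(\lambda,z)-\pi(\lambda)^2}{\prod_{s=1}^{2N-1}(\lambda+s)}=c-\lambda+\sum_{s=1}^{2N-1}\frac{r_s(z)}{\lambda+s}.\tag{7}$$
The constant $c$ is independent of $z$, because $W$ has degree at most $2N-2$ in $\lambda$. The residue $r_s$ is the numerator at $\lambda=-s$ divided by $\prod_{s'\ne s}(s'-s)$. So it is a quadratic function of $z$, of polynomial size for rational data.

Let $f_0$ and $g_0=\|x\|^2-\|y\|^2-1$ be the functions that Lemma 3.3 associates with (7). We add variables $w,\eta\in\mathbb R^N$, put $\hat x\doteq(x,w)$ and $\hat y\doteq(y,\eta)$, and define
$$f\doteq f_0+\sum_{l=1}^N\big(w_l^2-2l\,\eta_l(w_l+1)-1\big),\qquad g\doteq g_0+2\sum_{l=1}^N\eta_l(w_l+1).$$
For fixed $(z,\hat y)$, the function $f$ is strictly convex and $g$ is convex. Moreover, $g\le-1$ at $x=0$, $w=(-1,\dots,-1)$. Since
$$\min_{w_l}\big(w_l^2+2(\lambda-l)\eta_l(w_l+1)-1\big)=-\big((\lambda-l)\eta_l-1\big)^2,$$
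Proposition 2.2(b) gives
$$\mu(z,\hat y)=\max_{\lambda\ge0}\Big[\min_x(f_0+\lambda g_0)-\sum_{l=1}^N\big((\lambda-l)\eta_l-1\big)^2\Big].\tag{8}$$

(a): Let $\lambda$ attain the maximum in (8). By (5), the first term in the bracket is at most $R(\lambda,z)$, and $R(\lambda,z)\le0$. If $\lambda\notin\{1,\dots,N\}$, then $\pi(\lambda)\ne0$ and so $R(\lambda,z)<0$. If $\lambda=l$, then the $l$-th square equals $1$. Either way $\mu(z,\hat y)<0$.

(b): We have $R(l,z)>0$, so $R(\lambda,z)>0$ for some non-integer $\lambda>0$. Choose $y$ attaining the maximum in (5), and choose $\eta_i\doteq1/(\lambda-i)$ for all $i$. Then (8) yields $\mu(z,\hat y)\ge R(\lambda,z)>0$. □

**Theorem 3.5.** *Problems $\mathrm{QP}(1,1)$ and $\mathrm{QP}(1,2)$ are solvable in polynomial time. For $j\ge3$, $\mathrm{QP}(1,j)$ is $\mathcal C_{j-2}$-complete. Hardness persists when there are no linear equations and every last-stage problem is convex and satisfies the Slater condition.*

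*Proof.* The first assertion follows from Proposition 2.3 and Theorem 3.2(a).

Let $j\ge3$. Substituting real values for $x^3,\dots,x^j$ changes neither the coefficient matrix of $(x^1,x^2)$ in the equations nor the Hessians with respect to $(x^1,x^2)$. By Theorem 3.2(b), the condition "$\mu<0$ for all $x^2$" is therefore a test of the kind allowed in (F1). Hence $\mathrm{QP}(1,j)\in\mathcal C_{j-2}$.

By (F2), it is $\mathcal C_{j-2}$-hard to decide sentences of the form
$$\mathsf Q_jx^j\ \cdots\ \exists x^3:\quad\bigwedge_{l=1}^N\ q_l(x^3,\dots,x^j)\le0.$$
Apply Theorem 3.4 with $z=(x^3,\dots,x^j)$, and put $x^2\doteq\hat y$ and $x^1\doteq\hat x$. The conjunction is equivalent to "$\mu<0$ for all $x^2$", so the sentence becomes an instance of (3). □

The variables $w,\eta$ served only to obtain a strict inequality. Without them the last stage is an ordinary trust-region problem.

**Corollary 3.6.** *It is $\exists\mathbb R$-hard, and hence NP-hard, to decide whether*
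$$\inf_z\ \sup_y\ \min\{f_0(z,y,x):\ \|x\|^2\le1+\|y\|^2\}\le0$$
*for a rational quadratic function $f_0$ that is strictly convex in $x$.*

*Proof.* It is $\exists\mathbb R$-hard to decide whether rational quadratic functions have a common zero in the unit ball [17]. Write such an instance as $q_l\le0$, $l=1,\dots,N$, with $q_1=\|z\|^2-1$, and take $f_0,g_0$ from the proof of Theorem 3.4.

By Proposition 2.2(b) and (5), the supremum over $y$ equals $V(z)\doteq\sup_{\lambda\ge0}R(\lambda,z)$. Thus $V(z)\le0$ if and only if $q_l(z)\le0$ for all $l$. The function $V$ is lower semicontinuous, and it is coercive because $V\ge R(1,\cdot)$, a positive multiple of $q_1$. So its infimum is attained, and the claim follows. □

**Corollary 3.7.** *For every semialgebraic set $S\subseteq\mathbb R^p$ there are two quadratic functions $f,g$ such that*
$$S=\{s\in\mathbb R^p:\ \exists z\ \forall y\ \exists x,\ \ f(s,z,y,x)<0,\ g(s,z,y,x)\le0\}.$$

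*Proof.* The rewriting in (F2) also works with real coefficients. So $S$ is the projection of a set $\{(s,z):q_l(s,z)\le0\ \ \forall\,l\}$, and Theorem 3.4 applies. □

**Remark 3.8.** The reduction in Theorem 3.5 is uniform in $j$. When $j$ is part of the input, the problem with one objective and one constraint is therefore polynomially equivalent to the full first-order theory of the reals.

## 4 The case of two or more quadratic constraints

In Section 3 the scalar parameter of $W$ was a Lagrange multiplier, and it worked for the opponent. A second constraint lets the minimizer choose this parameter.

Write a symmetric $2\times2$ matrix as $X=\begin{pmatrix}a+b&c\\c&a-b\end{pmatrix}$, so that its eigenvalues are $a\pm\sqrt{b^2+c^2}$. Define
$$\varphi_0(X)\doteq a-4b-4c,\qquad\varphi_1(X)\doteq a+4b,\qquad\varphi_2(X)\doteq a+4c.$$

**Lemma 4.1.** *For a symmetric $2\times2$ matrix $M$ the following assertions are equivalent:*

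*(a) $M$ is not positive semidefinite;*

*(b) there is $\xi\in\mathbb R^2$ such that $X\doteq M-\xi\xi^\top$ satisfies $\varphi_0(X)<0$, $\varphi_1(X)\le0$ and $\varphi_2(X)\le0$.*

*Proof.* (a) ⟹ (b): Let $-\varepsilon<0$ be the least eigenvalue of $M$. Then $M+\varepsilon\,\mathrm{Id}=\xi\xi^\top$ for some $\xi$, and all three forms take the value $-\varepsilon$ at $X=-\varepsilon\,\mathrm{Id}$.

(b) ⟹ (a): Adding the inequalities gives $a<0$. They also give $b,c\le|a|/4$ and $b+c>-|a|/4$, whence $|b|,|c|\le|a|/2$. So $X$ is negative definite. Any nonzero $\theta\perp\xi$ then satisfies $\theta^\top M\theta=\theta^\top X\theta<0$. □

**Theorem 4.2.** *Let $q_1,\dots,q_N$ be rational quadratic functions of $z$. One can compute in polynomial time rational quadratic functions $f,g_1,g_2$ of $(z,\hat x)$ such that, for every $z$, the Slater condition holds in $\hat x$ and*
$$\inf_{\hat x}\{f:\ g_1\le0,\ g_2\le0\}<0\iff q_l(z)<0\ \text{ for some }l.$$

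*Proof.* With $W$ as in (4), expand
$$\frac{W(t,z)}{\prod_{\sigma=1}^N(t^2+\sigma^2)}=\sum_{\sigma=1}^N\frac{a_\sigma(z)+t\,b_\sigma(z)}{t^2+\sigma^2}.\tag{9}$$
The $a_\sigma,b_\sigma$ are rational quadratic functions, found in polynomial time by taking residues at $t=\sigma\sqrt{-1}$.

Over the field $\mathbb Q(\sqrt{-1})$, identity (6) writes every quadratic function as a sum of squares of affine functions. We apply it to $-(a_\sigma+\sigma\sqrt{-1}\,b_\sigma)$ and denote the resulting vector of affine functions by $\gamma_\sigma+\sigma\sqrt{-1}\,\delta_\sigma$, where $\gamma_\sigma,\delta_\sigma$ are rational affine maps. Comparing real and imaginary parts gives
$$\|\gamma_\sigma\|^2-\sigma^2\|\delta_\sigma\|^2=-a_\sigma,\qquad 2\gamma_\sigma^\top\delta_\sigma=-b_\sigma.$$
Consequently,
$$\|\gamma_\sigma+t\delta_\sigma\|^2=(t^2+\sigma^2)\|\delta_\sigma\|^2-a_\sigma-t\,b_\sigma.\tag{10}$$

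For $x=(x_1,\dots,x_N)$, define quadratic functions $m_0,m_1,m_2$ of $(z,x)$ by
$$m_0+2t\,m_1+t^2m_2\doteq\sum_{\sigma=1}^N\Big((t^2+\sigma^2)\|x_\sigma\|^2+2x_\sigma^\top(\gamma_\sigma+t\delta_\sigma)+\|\delta_\sigma\|^2\Big).\tag{11}$$
By (10), for each fixed $t$ the minimum of (11) over $x$ is the function (9).

Let $M(z,x)\doteq\begin{pmatrix}m_0&m_1\\m_1&m_2\end{pmatrix}$. This matrix is positive semidefinite if and only if (11) is nonnegative for all real $t$. Therefore
$$\exists\,x:\ M(z,x)\not\succeq0\iff\exists\,t:\ W(t,z)<0\iff\exists\,l:\ q_l(z)<0.$$

Put $\hat x\doteq(x,\xi)$, $f\doteq\varphi_0(M-\xi\xi^\top)$ and $g_i\doteq\varphi_i(M-\xi\xi^\top)$ for $i=1,2$. Lemma 4.1 gives the stated equivalence.

For $\xi=(\tau,\tau)$ we have $g_1=\varphi_1(M)-\tau^2$ and $g_2=\varphi_2(M)-5\tau^2$. Both are negative for large $\tau$, which is the Slater condition. □

**Theorem 4.3.** *Fix $k\ge2$. Problem $\mathrm{QP}(k,1)$ is solvable in polynomial time. For $j\ge2$, $\mathrm{QP}(k,j)$ is $\mathcal C_{j-1}$-complete. Hardness persists when there are no linear equations and every last-stage problem satisfies the Slater condition.*

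*Proof.* The condition $\mu<0$ says that
$$f<0,\qquad g_1\le0,\dots,g_k\le0,\qquad\|Hx-d\|^2=0$$
has a solution $x^1$. Proposition 2.3 decides this. That settles $j=1$, and together with (F1) it shows that $\mathrm{QP}(k,j)\in\mathcal C_{j-1}$ for $j\ge2$.

By (F2), it is $\mathcal C_{j-1}$-hard to decide sentences of the form
$$\mathsf Q_jx^j\ \cdots\ \forall x^2:\quad\bigvee_{l=1}^N\ q_l(x^2,\dots,x^j)<0.$$
Theorem 4.2, with $z=(x^2,\dots,x^j)$ and $x^1\doteq\hat x$, turns such a sentence into an instance of $\mathrm{QP}(2,j)$. For $k>2$ we repeat a constraint. □

In particular, deciding whether $\mu(d)<0$ for every $d$ in (1) takes polynomial time with one quadratic constraint, and is $\forall\mathbb R$-complete with two.

## 5 The relaxed Dines theorem for games

We now allow any alternating sequence of quantifiers, ending with either player, and omit the linear equations. For quadratic functions $f,g$, the levels that the minimizer can guarantee form the set
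$$\Omega\doteq\{(u,v)\in\mathbb R^2:\ \mathsf Q_jx^j\cdots\mathsf Q_1x^1,\ \ f(x)<u,\ g(x)<v\}.$$
For a single existential block, $\Omega=F(\mathbb R^n)+\mathbb R^2_{++}$ with $F\doteq(f,g)$. The relaxed Dines theorem [9, Theorem 3.3] concerns the cones generated by translates of this set. The set itself is also convex, see [10].

**Theorem 5.1.**

*(a) If there is at most one existential block, then $\Omega$ is convex.*

*(b) Consider the sequence $\exists\forall\exists$. Let $T\subset\mathbb R^2$ be finite and nonempty, and let $K\subset\mathbb R^2$ be compact and disjoint from $T+\mathbb R^2_+$. Then there are quadratic functions $f,g$ for which $T+\mathbb R^2_{++}\subseteq\Omega$ and $\Omega\cap K=\emptyset$.*

*Consequently, a sequence of quantifiers makes $\Omega$ convex for all quadratic $f,g$, in all dimensions, if and only if it has at most one existential block.*

*Proof.* (a): We first recall why $F(C)+\mathbb R^2_{++}$ is convex for an affine set $C$. If $(u,v)$ lies outside this set, Proposition 2.2(a) gives $(\lambda_1,\lambda_2)$ such that $\lambda_1u'+\lambda_2v'>\lambda_1u+\lambda_2v$ for all its points $(u',v')$. So the set is an intersection of open half-planes.

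By adding dummy blocks, we may assume that the sequence is $\forall y\,\exists x\,\forall w$. Fix $y$. By Lemma 2.1, the points $x$ where $\bar f(x)\doteq\sup_wf$ is finite form an affine set, possibly empty. On that set the supremum is attained and $\bar f$ is quadratic. The same holds for $\bar g(x)\doteq\sup_wg$.

Let $C_y$ be the intersection of the two affine sets. The levels that can be guaranteed against $y$ form the convex set $(\bar f,\bar g)(C_y)+\mathbb R^2_{++}$, and $\Omega$ is the intersection of these sets over $y$.

(b): Let $T=\{T_1,\dots,T_h\}$ and $z=(z_1,z_2,\omega)\in\mathbb R^{2+h}$. The equations
$$\omega_i^2=\omega_i\ \ (i=1,\dots,h),\qquad\sum_i\omega_i=1,\qquad(z_1,z_2)=\sum_i\omega_iT_i$$
define a finite set $Z$ that projects onto $T$. Write $Z=\{z:q_l(z)\le0,\ l=1,\dots,N\}$, including a redundant inequality $q_1=\|z\|^2-\rho^2\le0$. For a positive integer $\nu$, set
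$$R_\nu(\lambda,z)\doteq z_1+\lambda z_2+\nu\,\frac{\lambda W(\lambda,z)}{\prod_{s=1}^{2N}(\lambda+s)}.$$
The fraction is proper, so $R_\nu$ has the form (5) with $r_0=z_1$ and $r_\infty=z_2$. Let $f,g$ be given by Lemma 3.3, and let $\Omega_\nu$ be their set for the sequence $\exists z\,\forall y\,\exists x$.

Note that $\max_y\min_xg=z_2$. By Proposition 2.2(a) and (5), $(u,v)\in\Omega_\nu$ if and only if some $z$ satisfies
$$z_2<v\qquad\text{and}\qquad R_\nu(\lambda,z)<u+\lambda v\quad\forall\,\lambda\ge0.\tag{12}$$
For $z\in Z$ we have $R_\nu(\lambda,z)\le z_1+\lambda z_2$. Hence $T+\mathbb R^2_{++}\subseteq\Omega_\nu$.

Suppose that for every $\nu$ there are $(u^\nu,v^\nu)\in K$ and $z^\nu$ satisfying (12). Taking $\lambda=0$ gives $z_1^\nu<u^\nu$. Taking $\lambda=1,\dots,N$ gives
$$q_l(z^\nu)\le\frac{c}{\nu}\,(1+\|z^\nu\|),\qquad l=1,\dots,N,$$
with $c$ independent of $\nu$. The case $l=1$ shows that $(z^\nu)$ is bounded. Along a subsequence, $z^\nu\to z\in Z$ and $(u^\nu,v^\nu)\to(u,v)\in K$, with $z_1\le u$ and $z_2\le v$. This contradicts the choice of $K$. So $\Omega_\nu\cap K=\emptyset$ for some $\nu$.

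For the last assertion, an alternating sequence with two existential blocks contains $\exists\forall\exists$. Apply (b) with $T=\{(1,-1),(-1,1)\}$ and $K=\{(\frac12,\frac12)\}$, leaving the other blocks unused. Then $\Omega$ contains $(\frac32,-\frac12)$ and $(-\frac12,\frac32)$ but not their midpoint. □

Convexity already fails when each of the three moves is a single real number.

**Example 5.2.** Let $\phi\doteq1-z^2-y^2+x^2$ and $\psi\doteq z+2zy+2x$, and take $f\doteq\phi+\psi$ and $g\doteq\phi-\psi$. The convex combinations of $f$ and $g$ are $\phi+\tau\psi$ with $|\tau|\le1$, and
$$\max_y\min_x\,(\phi+\tau\psi)=\tau z+(1-\tau^2)(1-z^2).$$
By Proposition 2.2(a), $(u,v)\in\Omega$ if and only if, for some $z$, this expression is less than $\frac12\big((1+\tau)u+(1-\tau)v\big)$ for all $|\tau|\le1$.

The choices $z=\pm1$ show that $(\frac32,-\frac12)$ and $(-\frac12,\frac32)$ belong to $\Omega$. For the midpoint $(\frac12,\frac12)$, the values $\tau=\pm1$ require $|z|<\frac12$, while $\tau=0$ requires $z^2>\frac12$. So $\Omega$ is not convex.

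## References

[1] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.*, **10** (1993), 1–13.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[3] S. Basu, T. Zell, On projections of semi-algebraic sets defined by few quadratic inequalities, *Discrete Comput. Geom.*, **39** (2008), 100–122.

[4] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, Princeton, 2009.

[5] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.

[6] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, New York, 1998.

[7] P. Bürgisser, F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.*, **9** (2009), 135–170.

[8] L. L. Dines, On the mapping of quadratic forms, *Bull. Amer. Math. Soc.*, **47** (1941), 494–498.

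[9] F. Flores-Bazán, G. Cárcamo, A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints, *Math. Program.*, **145** (2014), 263–290.

[10] F. Flores-Bazán, F. Opazo, Joint-range convexity for a pair of inhomogeneous quadratic functions and applications to QP, arXiv:1508.01612 (2015).

[11] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity*, **14** (2005), 20–52.

[12] J. W. Helton, S. A. McCullough, V. Vinnikov, Noncommutative convexity arises from linear matrix inequalities, *J. Funct. Anal.*, **240** (2006), 105–191.

[13] R. G. Jeroslow, The polynomial hierarchy and a simple model for competitive analysis, *Math. Program.*, **32** (1985), 146–164.

[14] V. Jeyakumar, G. M. Lee, G. Y. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, *SIAM J. Optim.*, **20** (2009), 983–1001.

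[15] J. J. Moré, Generalizations of the trust region problem, *Optim. Methods Softw.*, **2** (1993), 189–209.

[16] M. Poss, J. Kurtz, M. Goerigk, D. Henke, The complexity landscape of robust (integer) linear programming, arXiv:2608.21574 (2026).

[17] M. Schaefer, Realizability of graphs and linkages, in: Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, 461–482.

[18] M. Schaefer, D. Štefankovič, Beyond the existential theory of the reals, *Theory Comput. Syst.*, **68** (2024), 195–226.

[19] M.-C. Wang, R.-L. Sheu, H.-Q. Nguyen, Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities, arXiv:2608.30571 (2026).
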